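\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ee}{\mathtt{e}}
\newcommand{\jj}{\mathtt{j}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for alternating projections\\
in high numerical aperture phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Thao, Soloviev, Luke and Verhaegen on linear convergence of alternating projections for high numerical aperture (NA) phase retrieval with noisy data.
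We first show that the gap between the two constraint sets takes finitely many values at the fixed points of the algorithm.
We then obtain linear convergence from the Pythagorean theorem.
Prox-regularity and almost averagedness are not used, and the resulting statement is stronger.
Metric subregularity with any modulus $\kappa\in(0,1)$ gives the rate $\sqrt{1-\kappa^2}$, and $\kappa\ge1$ gives finite termination.
The original theorem requires $\kappa>\sqrt{2\varepsilon}$, where $\varepsilon$ is the violation of averagedness, and gives the rate $\sqrt{1+\varepsilon-\kappa^2/2}$.
\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, high numerical aperture, alternating projections, inconsistent feasibility, metric subregularity

\section{Introduction}\label{s:intro}

\emph{Phase retrieval} is the task of reconstructing an optical field from images that record only its intensity.
Since the work of Gerchberg and Saxton \cite{GerSax72} and Fienup \cite{Fie82}, it has commonly been solved by projecting in turn on the fields allowed by the optical model and on those that match the images.
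At high numerical aperture (NA), polarization enters the imaging model \cite{RicWol59}.
Thao, Soloviev, Luke and Verhaegen \cite{TSLV} extended projection methods to this setting.
Their main theorem \cite[Theorem 6.8]{TSLV} gives a linear rate for alternating projections under metric subregularity, even when noise makes the two sets disjoint.
Its proof computes the projectors and establishes prox-regularity of the intensity constraints.
It then invokes the almost averagedness of projectors on such sets \cite{HesLuk13}, followed by a composition rule and an abstract convergence theorem from \cite{LukThaTam18}.

In this paper, we replace these steps by two lemmas on the squared distance $f$ to the intensity constraints.
The first says that $f$ takes finitely many values at fixed points, and the second is the Pythagorean theorem.
Let $u_k$ be the iterates, $y_k$ a fixed point nearest to $u_k$, and $e_k=f(u_k)-\lim_j f(u_j)$.
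For large $k$, the lemmas and metric subregularity give
\[
\kappa^2e_k\;\le\;\kappa^2\norm{u_k-y_k}^2\;\le\;\norm{u_k-u_{k+1}}^2\;\le\;e_k-e_{k+1},
\]
and it remains to sum a geometric series.
Of the hypotheses of \cite[Theorem 6.8]{TSLV}, only metric subregularity and the invariance of the region where it holds are needed.

The ingredients have earlier sources.
Combining descent, an error bound and the separation of stationary values is the method of Luo and Tseng \cite{LuoTse93}; see also \cite[Theorem 4.1]{LiPon18} and \cite[section 3]{WYYZZ}.
These results are the closest to ours in method.
They take the separation as a hypothesis and work with a Lipschitz gradient, whereas here the separation is proved and $f$ need not be differentiable.
The Pythagorean step is the three-point property of \cite{CsiTus84,ZhuLi18} and underlies the majorization view of Fienup's method in \cite{PBES}.
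Convergence of nonconvex alternating projections is obtained in \cite{Nol21,PBES,ZhuLi18} from the Kurdyka--\L ojasiewicz inequality, which we do not use.
Finiteness of the set of critical values of a polynomial is classical \cite[Corollary 2.8]{Mil68}, and its nonsmooth versions are familiar in optimization \cite{BDLS07}; we include a short proof of the case we need.
Our contribution is the observation that these elementary ingredients suffice for the theorem of \cite{TSLV} and improve its rate.

Section \ref{s:problem} recalls the feasibility model.
Section \ref{s:geometry} treats the fixed point set.
Section \ref{s:convergence} contains the Pythagorean estimate and the convergence statements.

\subsection{Mathematical notation}

Complex arrays carry the Frobenius norm and are regarded as points of a real Euclidean space with inner product $\langle\cdot,\cdot\rangle$.
Operations on arrays are entrywise, $\jj=\sqrt{-1}$, and $\mathcal{F}$ is the unitary two-dimensional discrete Fourier transform.
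For a nonempty closed set $\Omega$, we write $P_\Omega(u)$ for the set of points of $\Omega$ nearest to $u$.
The distance to the empty set is $+\infty$.
For a set-valued mapping $T$, we put $\Fix T\equiv\{u\mid u\in T(u)\}$ and say that $(u_k)$ is \emph{generated by} $T$ if $u_{k+1}\in T(u_k)$ for all $k$.
As in \cite{TSLV}, a sequence \emph{converges linearly} to $u^*$ with rate $c\in(0,1)$ if $\norm{u_k-u^*}\le\gamma c^k$ for some $\gamma>0$ and all $k$.

\section{Problem formulation}\label{s:problem}

\subsection{High-NA phase retrieval}

In the vectorial imaging model, six known arrays $E_1,\ldots,E_6\in\Rbb^{n\times n}$ describe the action of the lens on polarization \cite[section 1.2]{TSLV}.
Their values will play no role.
Given images $r_d\in\Rbb_+^{n\times n}$ taken with phase diversities $\phi_d\in\Rbb^{n\times n}$, one seeks a pupil field $z\in\Cbb^{n\times n}$ such that, up to noise,
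\[
r_d=\sum_{\ell=1}^6\left|\mathcal{F}\left(E_\ell\cdot z\cdot\ee^{\jj\phi_d}\right)\right|^2\qquad(d=1,\ldots,m).
\]

\subsection{Feasibility model}

Let $\Hcal\equiv(\Cbb^{n\times n})^6$, and define
\begin{align}
\Omega_0&\equiv\left\{(E_\ell\cdot z)_{\ell=1}^6\mid z\in\Cbb^{n\times n}\right\},\nonumber\\
\Omega_d&\equiv\Big\{x\in\Hcal\;\Big|\;\sum_{\ell=1}^6\left|\mathcal{F}\left(x_\ell\cdot\ee^{\jj\phi_d}\right)\right|^2=r_d\Big\}\qquad(d=1,\ldots,m).\label{Omega_d}
\end{align}
The two-set model \cite[(12)]{TSLV} consists of the possibly disjoint sets
\[
A\equiv\{(x,\ldots,x)\in\Hcal^m\mid x\in\Omega_0\},\qquad
B\equiv\Omega_1\times\cdots\times\Omega_m.
\]
The \emph{alternating projection operator} and the \emph{gap function} are
\[
T\equiv P_AP_B,\qquad f(u)\equiv\dist^2(u,B).
\]

We use two features of the model.
First, $A$ is a linear subspace.
Second, $B$ is a product of spheres.
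To see this, let $i=(d,\xi)$ run over the pairs of an image and a pixel, and put $r[i]\equiv r_d[\xi]$.
For $u=(x_1,\ldots,x_m)\in\Hcal^m$, let $u[i]\in\Cbb^6$ list the entries at $\xi$ of the six arrays $\mathcal{F}(x_{d,\ell}\cdot\ee^{\jj\phi_d})$.
The change of coordinates $u\mapsto(u[i])_i$ is unitary, and
\begin{equation}\label{spheres}
B=\left\{b\in\Hcal^m\mid\norm{b[i]}^2=r[i]\ \text{ for all }i\right\}.
\end{equation}

\begin{remark}[the sets $\Omega_d$]\label{r:misprint}
Formula (10) of \cite{TSLV} is printed with an additional factor $E_\ell$ inside the Fourier transform.
The analysis there uses the set (\ref{Omega_d}), as the proof of \cite[Lemma 3.6]{TSLV} shows, and so do we.
Remark \ref{r:semialgebraic} covers the printed version as well.
\end{remark}

\section{Geometry of the fixed point set}\label{s:geometry}

The values of $f$ on $\Fix T$ will turn out to be critical values of a single polynomial.
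We therefore begin with a classical fact.
Its proof is the usual argument for generic smoothness in characteristic zero, written out for one polynomial.

\begin{fact}[critical values of polynomials]\label{f:critical}
A polynomial $p\in\Rbb[z_1,\ldots,z_N]$ takes finitely many values on $\{z\in\Rbb^N\mid\nabla p(z)=0\}$.
\end{fact}

\begin{proof}
Let $K\equiv\Rbb(t)$ be the field of rational functions.
Suppose that $p-t,\partial_1p,\ldots,\partial_Np$ generate a proper ideal of $K[z_1,\ldots,z_N]$.
The quotient by a maximal ideal containing it is a field $K(\zeta_1,\ldots,\zeta_N)$ in which $p(\zeta)=t$ and $\nabla p(\zeta)=0$.
The derivation $d/dt$ of $K$ extends to a derivation $D$ of this field by implicit differentiation.\footnote{In characteristic zero, a derivation $D$ of a field extends to every simple extension \cite[Chapter VIII, \S5]{Lan02}. If the generator $\zeta$ is transcendental, put $D\zeta=0$. If it has minimal polynomial $g$, put $D\zeta=-g^D(\zeta)/g'(\zeta)$, where $g^D$ is obtained by applying $D$ to the coefficients of $g$. Adjoin $\zeta_1,\ldots,\zeta_N$ one at a time.}
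Since $D$ vanishes on $\Rbb$, the chain rule gives the contradiction
\[
1=Dt=D\big(p(\zeta)\big)=\sum_j\partial_jp(\zeta)\,D\zeta_j=0.
\]
Hence the ideal contains $1$.
Clearing denominators, we get
\[
Q(t)=h_0(t,z)\big(p(z)-t\big)+\sum_jh_j(t,z)\,\partial_jp(z)
\]
with real polynomials $h_0,\ldots,h_N$ and $Q\ne0$.
If $\nabla p(z)=0$, substituting $t=p(z)$ shows that $p(z)$ is a root of $Q$.
\end{proof}

\begin{lemma}[gaps at fixed points]\label{l:finite}
The set $\Fix T$ is closed, and $f(\Fix T)$ is finite.
\end{lemma}

\begin{proof}
A point $y$ is fixed exactly when $y=P_A(b)$ and $\norm{y-b}^2=f(y)$ for some $b\in B$.
Thus $\Fix T$ is the image under $P_A$ of a closed subset of the compact set $B$, and is closed.

Let $J\equiv\{i\mid r[i]>0\}$ and $V\equiv\{b\in\Hcal^m\mid b[i]=0\text{ for }i\notin J\}$.
On the real vector space $A\times V\times\Rbb^J$, consider the polynomial
\[
L(a,b,\lambda)\equiv\norm{a-b}^2+\sum_{i\in J}\lambda_i\left(\norm{b[i]}^2-r[i]\right).
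\]
Let $y=P_A(b)$ with $b\in P_B(y)$.
By (\ref{spheres}), each $b[i]$ maximizes $\langle y[i],\cdot\rangle$ over its sphere.
For $i\in J$ we therefore have $y[i]=(1+\lambda_i)\,b[i]$ with some $\lambda_i\in\Rbb$.
At $(y,b,\lambda)$, the gradients of $L$ with respect to $a$, $b[i]$ and $\lambda_i$ are
\[
2\big(y-P_A(b)\big),\qquad 2\big((1+\lambda_i)\,b[i]-y[i]\big),\qquad\norm{b[i]}^2-r[i],
\]
and all of them vanish.
So $f(y)=L(y,b,\lambda)$ is a critical value of $L$, and Fact \ref{f:critical} applies.
\end{proof}

\section{Convergence analysis}\label{s:convergence}

\subsection{The Pythagorean estimate}

One computation bounds both the decrease of the gap in a step and its growth away from a fixed point.

\begin{lemma}[decrease and growth of the gap]\label{l:pythagoras}
For $u\in A$, $u^+\in T(u)$ and $y\in\Fix T$,
\begin{align}
\norm{u-u^+}^2&\le f(u)-f(u^+),\label{descent}\\
f(u)-f(y)&\le\norm{u-y}^2.\label{growth}
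\end{align}
\end{lemma}

\begin{proof}
Since $A$ is a subspace, every $b\in\Hcal^m$ satisfies
\[
\norm{u-b}^2=\norm{u-P_A(b)}^2+\norm{P_A(b)-b}^2.
\]
For (\ref{descent}), take $b\in P_B(u)$ with $P_A(b)=u^+$: the left side equals $f(u)$ and the last term is at least $f(u^+)$.
For (\ref{growth}), take $b\in P_B(y)$ with $P_A(b)=y$: the left side is at least $f(u)$ and the last term equals $f(y)$.
\end{proof}

\subsection{Convergence statements}

The zeros of $\Id-T$ are the fixed points of $T$, and they lie in $A$.
The subregularity assumption of \cite{TSLV} therefore reads as follows.

\begin{definition}[metric subregularity on a set]
The mapping $\Id-T$ is \emph{metrically subregular on $U\subset\Hcal^m$ for $0$ relative to $A$ with modulus $\kappa>0$} if
\begin{equation}\label{subregular}
\kappa\,\dist(u,\Fix T)\le\norm{u-u^+}\qquad\forall u\in A\cap U,\ \forall u^+\in T(u).
\end{equation}
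\end{definition}

\begin{theorem}[linear convergence of alternating projections]\label{t:main}
Let $U\subset\Hcal^m$ be any set with $T(A\cap U)\subset U$, and suppose that (\ref{subregular}) holds with some $\kappa>0$.
Then every sequence generated by $T$ from a point of $A\cap U$ converges to a point of $\Fix T$.
If $\kappa<1$, the convergence is linear with rate $q\equiv\sqrt{1-\kappa^2}$.
If $\kappa\ge1$, the sequence is eventually constant.
\end{theorem}

\begin{proof}
Such a sequence $(u_k)$ stays in $A\cap U$.
By (\ref{descent}), the numbers $f(u_k)$ decrease to a limit $f^*\ge0$, and $e_k\equiv f(u_k)-f^*$ satisfies
\begin{equation}\label{steps}
\norm{u_k-u_{k+1}}^2\le e_k-e_{k+1}\le e_k\to0.
\end{equation}
The set $\Fix T$ is closed by Lemma \ref{l:finite} and nonempty by (\ref{subregular}), so it has a point $y_k$ nearest to $u_k$.
By (\ref{subregular}) and (\ref{steps}), $\norm{u_k-y_k}\to0$.
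As $\sqrt f$ is $1$-Lipschitz, $f(y_k)\to f^*$.
These values lie in a finite set by Lemma \ref{l:finite}, so $f(y_k)=f^*$ for all $k$ from some $k_0$ on.
For such $k$, inequalities (\ref{growth}), (\ref{subregular}) and (\ref{steps}) give in turn
\[
\kappa^2e_k\le\kappa^2\norm{u_k-y_k}^2\le\norm{u_k-u_{k+1}}^2\le e_k-e_{k+1}.
\]
Thus $e_{k+1}\le(1-\kappa^2)e_k$ for $k\ge k_0$.

If $\kappa\ge1$, then $e_k=0$ for $k>k_0$, and $u_{k+1}=u_k$ by (\ref{steps}).
If $\kappa<1$, then (\ref{steps}) yields
\[
\sum_{j\ge k}\norm{u_j-u_{j+1}}\le\sum_{j\ge k}\sqrt{e_j}\le\frac{\sqrt{e_{k_0}}}{1-q}\,q^{k-k_0}\qquad(k\ge k_0).
\]
Hence $(u_k)$ has a limit $u^*$ with $\norm{u_k-u^*}\le\gamma q^k$, where $\gamma$ is taken large enough to cover also the indices $k<k_0$.
In both cases $\lim u_k=\lim y_k\in\Fix T$.
\end{proof}

We now recover the theorem of \cite{TSLV}.
In its statement, $T$ is called \emph{almost averaged} on $U$ with violation $\varepsilon$ and averaging constant $2/3$ if
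\begin{equation}\label{averaged}
\norm{u^+-v^+}^2+\tfrac12\norm{(u-u^+)-(v-v^+)}^2\le(1+\varepsilon)\norm{u-v}^2
\end{equation}
for all $u,v\in U$, $u^+\in T(u)$ and $v^+\in T(v)$.

\begin{corollary}[{\cite[Theorem 6.8]{TSLV}}]\label{c:TSLV}
Let $\hat a\in\Fix T$ and $P_B(\hat a)=\{\hat b\}$, with $\hat b[i]\ne0$ for all $i$.
Let $\varepsilon>0$, and let $U_\varepsilon$ be a neighborhood of $\hat b$ on which (\ref{averaged}) holds.
Assume that $\hat a\in U_\varepsilon$, that $T(A\cap U_\varepsilon)\subset U_\varepsilon$, and that (\ref{subregular}) holds for $U=U_\varepsilon$ with $\kappa>\sqrt{2\varepsilon}$.
Then each sequence generated by $T$ from a point of $A\cap U_\varepsilon$ converges linearly to a fixed point, with rate at most $c\equiv\sqrt{1+\varepsilon-\kappa^2/2}<1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:main} with $U=U_\varepsilon$.
If $\kappa<1$, then $q^2=1-\kappa^2<c^2<1$.
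If $\kappa\ge1$, the sequence is eventually constant and so converges with every rate in $(0,1)$.
This second case includes the degenerate one in which $1+\varepsilon-\kappa^2/2\le0$.
\end{proof}

The proof is now complete, and the remaining remarks are not needed for it.

\begin{remark}[scope]
As in \cite{TSLV}, metric subregularity is assumed, and we do not verify it for given data.
The rate $q$ depends only on $\kappa$.
The constant $\gamma$ may depend on the sequence, as the definition of linear convergence in \cite{TSLV} allows.
\end{remark}

\begin{remark}[existence of $U_\varepsilon$]
The statement in \cite{TSLV} takes $U_\varepsilon$ from an earlier proposition, which can also be checked directly.
Let all $r[i]>0$ and $\theta\in(0,1)$.
The set $U$ of points $u$ with $\norm{u[i]}>\theta\sqrt{r[i]}$ for all $i$ is an open neighborhood of $B$.
For $u,u'\in U$ with projections $b,b'$ on $B$, we have $u[i]=t_ib[i]$ and $u'[i]=t_i'b'[i]$ with $t_i,t_i'>\theta$.
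With $h\equiv u-u'$ and $w\equiv b-b'$, this gives
\[
\langle h,w\rangle=\sum_i\tfrac12(t_i+t_i')\norm{w[i]}^2\ge\theta\norm{w}^2,
\]
and in particular $\norm{w}\le\norm{h}/\theta$.
Since $\frac12\norm{h-P_A(w)}^2\le\norm{h-w}^2+\norm{w-P_A(w)}^2$,
\[
\norm{P_A(w)}^2+\tfrac12\norm{h-P_A(w)}^2\le\norm{w}^2+\norm{h-w}^2\le\Big(1+\frac{2(1-\theta)}{\theta^2}\Big)\norm{h}^2.
\]
For $\theta$ close to $1$, this implies (\ref{averaged}) on $U$.
\end{remark}

\begin{remark}[the nearest fixed point]
One might try to prove Corollary \ref{c:TSLV} by inserting $u=u_k$ and $v=y_k$ in (\ref{averaged}).
This requires $y_k\in U_\varepsilon$, which is not among the hypotheses.
The inequality at one fixed point alone, as assumed in \cite[Lemma 6.7]{TSLV}, does not suffice for general mappings.
For example, define $S$ on $\Rbb$ by $S(x)=2-x$ if $|x-1|<1/20$ and $S(x)=x$ otherwise.
It satisfies (\ref{averaged}) at $v=0$ with $\varepsilon=1/4$, and (\ref{subregular}) on $\Rbb$ with $\kappa=1>\sqrt{2\varepsilon}$, yet it has orbits of period two.
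Our proof avoids the issue because (\ref{growth}) holds at every fixed point, wherever it lies.
\end{remark}

\begin{remark}[other constraint sets]\label{r:semialgebraic}
Theorem \ref{t:main} holds for any subspace $A$ and any nonempty closed semi-algebraic set $B$.
Only Lemma \ref{l:finite} needs another proof.
The set $\Fix T$ is closed because $P_B$ is locally bounded and has a closed graph.
It is semi-algebraic by the Tarski--Seidenberg theorem, and hence a finite union of connected smooth submanifolds \cite[Propositions 2.2.4 and 2.9.10]{BCR98}.
By (\ref{growth}), $|f(y)-f(y')|\le\norm{y-y'}^2$ for $y,y'\in\Fix T$.
So $f$ has derivative zero along every smooth curve in $\Fix T$, and is constant on each of these submanifolds.
\end{remark}

\end{document}
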